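\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}

\title{Projected gradient descent below the statistical precision:\\
Fixed points of constrained low-rank estimation\\ in Gaussian spiked models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

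\begin{abstract}
General convergence theorems for constrained low-rank estimation bring projected gradient descent into a ball whose radius is the statistical error $\eps$, and stop there. We study what happens inside this ball, for least squares in two Gaussian models: matrix denoising, and spiked covariance with bounded spike strength. We assume that the true factor has bounded condition number and lies in a closed convex constraint set. The set must be rotation invariant or, in rank one, separated from the negative of the true factor. We also assume that $\eps$, defined through a local Gaussian width and a term for $r^2\log d$ degrees of freedom, is below a small constant, and that the algorithm starts in a ball of constant radius around the truth.

In rank one, for every such set, this ball contains a single stationary point up to sign. That point is the global minimizer, and the iterates converge to it geometrically, at a dimension-free rate and with no tolerance term. The same holds at every rank for sets defined by quadratic constraints. For general sets in higher rank, the iterates come within $O(\eps^2)$ of the global minimizer. This order is sharp: in rank two there can be arbitrarily many local minima, spread over a distance of order $\eps^2$. The results require neither sparsity, nor a regular boundary, nor local convexity of the loss.
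\end{abstract}

\section{Introduction}

Prior knowledge about a low-rank matrix is often knowledge about its factors, which may be sparse, monotone or smooth. A natural estimator writes the matrix as $FF^\top$ and minimizes a loss over a convex set $\cF$ of factors. The resulting program is nonconvex, and it is NP-hard in the worst case, already for nonnegative factors of rank one. In practice it is attacked by projected gradient descent.

Chen and Wainwright~\cite{CW} developed a general theory for this algorithm, with the aims of explaining when it works and of describing the fixed point that it finds. They showed that, from a suitable start, the iterates approach the true factor geometrically until their error reaches a statistical tolerance $\eps$. This locates the fixed points within a ball of radius $O(\eps)$. It leaves open whether there is one fixed point or many, whether the iterates converge, and whether the algorithm computes the estimator that it was designed to compute. Their simulations track the optimization error separately from the statistical error, and report a floor only for the latter.

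These questions matter because two points in the ball can be as far from each other as from the truth. A guarantee at scale $\eps$ therefore cannot transfer a risk constant or a limiting distribution from the estimator to the output of the algorithm. The tolerance is also built into the usual method of proof. Differences between feasible points and the \emph{truth} form a set of small Gaussian width, on which the noise is controlled uniformly. Differences between two \emph{nearby feasible points} can point in any direction, and in high dimensions the Hessian has large negative eigenvalues.

In this paper, we resolve these questions for least squares in Gaussian matrix denoising and in the spiked covariance model. Suppose that the condition number and the spike strength are bounded, that $\cF$ is convex, contains the truth and respects the symmetry of the loss (Definition~\ref{DefAdm}), and that $\eps$ is below a small constant (Definition~\ref{DefTol}). Starting from a ball of the same radius as in~\cite{CW}, we obtain the following picture.
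\begin{itemize}
\item In rank one, the tolerance can be removed for every such $\cF$. The ball contains one stationary point up to sign, this point is the global minimizer, and the iterates converge to it geometrically. The same is true at every rank if $\cF$ is defined by quadratic constraints.
\item For general $\cF$ and general rank, the distance to the global minimizer decreases geometrically to $O(\eps^2)$.
\item The order $\eps^2$ cannot be improved. Already for denoising in rank two, some convex sets produce arbitrarily many spurious local minima at this scale.
\end{itemize}
In particular, in rank one, a projection oracle and an estimate with constant correlation suffice to solve the nonconvex program to any accuracy.

The proofs exploit a feature that Chen and Wainwright took care to allow, namely that the gradient need not vanish at a constrained optimum. We use this gradient as a source of curvature, by measuring a displacement through its squared length plus the first-order increase in the loss. Displacements normalized in this way have small Gaussian width at all scales at once (Proposition~\ref{PropWidth}). A Kac--Rice argument over an arbitrary convex body then carries this fact to the data-dependent fixed point (Theorem~\ref{ThmGeneral}).

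We now relate these results to earlier work. Guarantees up to a statistical tolerance are known for high-dimensional $M$-estimators~\cite{ANW,LW15}, for nonconvex constraints~\cite{BH}, and for projected power methods in structured PCA~\cite{DMR,YN,WLP}. Statistical rates for the global optimum under general constraints appear in~\cite{CLM}. The uniqueness and exact convergence results that we know of use additional structure. This may be a coordinate-separable sparsity penalty~\cite{WLZ,LW17,MBM}, strict complementarity for a convex relaxation~\cite{GF}, or local strong convexity modulo rotations, as in the recent framework of Cui and Xu~\cite{CX}. The term that we use to fix the rotation is a randomized variant of the regularizer in~\cite{CX}. The Kac--Rice formula is a standard tool for random landscapes on smooth domains~\cite{FL,BMMN}, and Celentano, Fan and Mei~\cite{CFM} used it to prove convexity near a data-dependent critical point. Our domain has no smoothness, and our loss need not be convex near its minimizer. We control the Kac--Rice integral with the inequality of McMullen~\cite{McM} and Vitale~\cite{Vit} for the Wills functional; see also~\cite{Mou}.

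\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\ip{\cdot}{\cdot}$ for its inner product, $\Ball(s)$ for its closed ball of radius $s$ at the origin, and $\|\cdot\|_\op$ for the operator norm. The symmetric and antisymmetric parts of $A$ are $\sym A$ and $\skw A$. Projection onto a closed convex set $K$ is $\Pi_K$, and $\varphi_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. The Gaussian width of a set is $w(T)=\EE\sup_{u\in T}\ip{g}{u}$, with $g$ standard Gaussian. We use Gaussian concentration and the Sudakov--Fernique inequality freely. The latter implies that an $\ell$-Lipschitz map multiplies widths by at most $\ell$.

\section{Background}

\subsection{The factorized estimator}

Let $d\ge3$ and $r<d$. The target is $M^*=F^*F^{*\top}$, where $F^*\in\R^{d\times r}$ has largest singular value $1$ and smallest singular value $\lambda>0$. Given a symmetric observation $Y$ and a closed convex set $\cF\subseteq\R^{d\times r}$, we consider the program
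\begin{equation}\label{EqProgram}
\min_{F\in\cF}\ L(F),\qquad L(F):=\tfrac14\|Y-FF^\top\|^2 .
\end{equation}
A minimizer exists because $L$ is coercive. Projected gradient descent is the iteration
\begin{equation}\label{EqPGD}
F^{t+1}=\Pi_{\cF}\big(F^t-\eta\nabla L(F^t)\big),\qquad \nabla L(F)=(FF^\top-Y)F .
\end{equation}
Its fixed points are the \emph{stationary points} of~\eqref{EqProgram}, meaning the points $F\in\cF$ at which $-\nabla L(F)$ is normal to $\cF$.

\subsection{Two observation models}

\paragraph{Matrix denoising:} Here $Y=M^*+W$, where $W=\sigma(G+G^\top)/\sqrt2$ and $G\in\R^{d\times d}$ is standard Gaussian. The program~\eqref{EqProgram} is then constrained maximum likelihood. For this model we set $\gamma=0$.

\paragraph{Spiked covariance:} Here $\widehat\Sigma$ is the second moment matrix of $n$ independent samples from $\mathcal N(0,I+\gamma M^*)$, where $0<\gamma\le\bar\gamma$, and $Y=(\widehat\Sigma-I)/\gamma$. We set $\sigma=1/(\gamma\sqrt n)$ and $W=(G^\top G/n-I)/\gamma$, where $G\in\R^{n\times d}$ is the whitened data matrix.

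\medskip
\noindent In both models,
\begin{equation}\label{EqModel}
Y=M^*+E,\qquad E=BWB,\qquad B:=(I+\gamma M^*)^{1/2}.
\end{equation}
Our main interest is in the regime $\sigma\sqrt d\gg1$, where estimation is impossible without the constraint. There $W$ has eigenvalues far larger than one, so $L$ is not convex near any point of bounded operator norm.

\section{Main results}

Fix $\tau\in(0,1)$. Unless we say otherwise, $c,C,C_0,\dots$ denote positive constants that depend only on $(\lambda,\tau,\bar\gamma)$, and $c,C$ may change from line to line. In particular, they do not depend on $d$, $r$, $n$, $\sigma$ or $\cF$.

\subsection{Conditions on the constraint set}

The first condition plays the part of faithfulness in~\cite{CW}.

\begin{dfn}[Admissibility]\label{DefAdm}
A deterministic closed convex set $\cF$ containing $F^*$ is \emph{admissible} if either
\begin{itemize}
\item[(i)] $FO\in\cF$ for all $F\in\cF$ and all orthogonal $O\in\R^{r\times r}$; or
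\item[(ii)] $r=1$ and $\|F+F^*\|\ge\tau$ for all $F\in\cF$.
\end{itemize}
We put $\dist(F,F')=\min_O\|FO-F'\|$, where $O$ ranges over the orthogonal matrices in case (i), and $O=1$ in case (ii). The \emph{basin} is the set $\{F\in\cF:\dist(F,F^*)\le(1-\tau)\lambda\}$.
\end{dfn}

\begin{dfn}[Statistical tolerance]\label{DefTol}
A number $\eps>0$ is a \emph{statistical tolerance} if
\begin{equation}\label{EqTol}
\sigma\,w(\cD)\le\eps^2\quad\text{and}\quad\sigma^2r^2\log d\le\eps^2,\qquad\text{where }\cD:=(\cF-F^*)\cap\Ball(\eps).
\end{equation}
We call $\delta:=\eps^2/\sigma^2$ the effective dimension.
\end{dfn}

The first inequality is the usual critical radius condition for constrained least squares~\cite{Cha}. It does not require $F^*$ to lie on the boundary of $\cF$.

\begin{dfn}[Quadratic sets]
The set $\cF$ is \emph{quadratic} if $\cF=\{F:\ip{A}{FF^\top}\le1\text{ for all }A\in\mathcal A\}$ for some compact family $\mathcal A$ of positive semidefinite matrices.
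\end{dfn}

Examples are ellipsoids, operator norm balls, bounds on the largest row norm (incoherence constraints), and finite intersections of these.

\subsection{Convergence to the global optimum}

We use the step size and contraction factor
\begin{equation}\label{EqStep}
\eta=\frac{\tau\lambda^2}{36},\qquad q=1-\frac{\eta\tau\lambda^2}{2}.
\end{equation}

\begin{thm}\label{ThmMain}
In either observation model, let $\cF$ be admissible and let $\eps\le c$ be a statistical tolerance. With probability at least $1-Ce^{-\delta}$, every global minimizer $\widehat F$ of~\eqref{EqProgram} satisfies $\dist(\widehat F,F^*)\le C\eps$, and the following hold for all $F^0$ in the basin and all $t\ge0$.
\begin{itemize}
\item[(a)] If $r=1$, or if $\cF$ is quadratic, then
\[
\dist(F^t,\widehat F)\le Cq^t .
\]
In particular, every stationary point $F$ in the basin satisfies $FF^\top=\widehat F\widehat F^\top$.
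\item[(b)] For every rank and every admissible $\cF$,
\[
\dist(F^t,\widehat F)\le Cq^t+C\eps^2 .
\]
\end{itemize}
\end{thm}

The proof is in Section~\ref{SecMainProof}. The assumption $\eps\le c$ asks for little more than that the statistical bound be informative. The step size and the rate are dimension-free, although the Lipschitz constant of $\nabla L$ grows with $\sigma\sqrt d$.

In rank one, suppose that we have a unit vector $u$ with $\ip{u}{F^*}\ge\beta>0$, which may depend on the data. Then $F^0=\Pi_\cF(\beta u)$ satisfies $\|F^0-F^*\|\le\sqrt{1-\beta^2}$, so it lies in the basin whenever $\tau\le\beta^2/2$. Thus any constant correlation can be converted into the global optimum.

\subsection{Spurious minima in higher rank}

The term $\eps^2$ in part (b) reflects the true landscape.

\begin{thm}\label{ThmSharp}
Fix an integer $k\ge2$ and a number $\eps\in(0,1/2]$. Consider matrix denoising with $r=2$, $F^*=[e_1,e_2]$ and $\sigma=d^{-1/4}$. For all large $d$, there is a compact set $\cF$, admissible in the sense of case (i), for which $\eps$ is a statistical tolerance and the following holds with probability tending to one. The program~\eqref{EqProgram} has $k$ local minimizers within distance $\eps^2$ of $F^*$, no two of which are rotations of each other. At most one of them is global, and one of them is at distance at least $\eps^2/20$ from every global minimizer.
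\end{thm}

The proof is in Section~\ref{SecSharpProof}. Local minimizers are fixed points of~\eqref{EqPGD}, so the obstruction applies to every choice of step size.

\subsection{A general principle for random fixed points}\label{SecPrinciple}

Theorem~\ref{ThmMain} rests on two results that do not involve low-rank structure. In this subsection, and in the proofs of these two results, we fix $\sigma>0$, $\delta\ge1$ and $\Lambda\ge1$, put $\eps=\sigma\sqrt\delta$, and let constants depend only on $\Lambda$. A subset of $\R^p$ is \emph{small} if it lies in $\Ball(\Lambda\eps)$ and has width at most $\Lambda\sigma\delta$. A covariance matrix is \emph{regular} if its spectrum lies in $[\sigma^2/\Lambda^2,\Lambda^2\sigma^2]$.

Let $K\subset\R^p$ be a small compact convex set containing $0$, and write $\Pi=\Pi_K$. For $z\in\R^p$, $x=\Pi z$ and $y\in K$, define
\begin{equation}\label{EqRho}
\rho_z(y)^2:=\|y-x\|^2+\ip{z-x}{x-y},\qquad
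T(z):=\Big\{\frac{y-x}{\rho_z(y)}:y\in K,\ y\ne x\Big\}\cup\{0\}.
\end{equation}
The second term in $\rho_z(y)^2$ is nonnegative, so $T(z)\subseteq\Ball(1)$. Without that term, $T(z)$ could have width of order $\sqrt p$. With it, the ambient dimension disappears.

\begin{prop}\label{PropWidth}
If $\Sigma$ is regular and $z\sim\mathcal N(0,\Sigma)$, then $\PP\big[w(T(z))^2>C(\delta+u)\big]\le e^{-u}$ for all $u\ge0$.
\end{prop}

Now let $\Psi:\R^p\to\R^p$ be a random $C^1$ map, such as a gradient step. Suppose that for each $x\in K$ there are an event $\cE_x$ and a random $p\times p$ matrix $H_x$, jointly measurable, with the following properties.
\begin{itemize}
\item[(C1)] \emph{Gaussian envelope.} The measure $\PP[\{\Psi(x)\in\cdot\,\}\cap\cE_x]$ has a density bounded by
\[
z\mapsto e^{\Lambda\delta}\max_{\Sigma\in\mathcal C}\ \sup_{\mu\in\cS}\varphi_\Sigma(z-\mu).
\]
Here $\cS$ is a small set, $\mathcal C$ is a family of at most $e^{\Lambda\delta}$ regular covariances, and neither depends on $x$.
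\item[(C2)] \emph{Independent curvature.} The matrix $H_x$ is independent of $(\Psi(x),1_{\cE_x})$. For every deterministic $T\subseteq\Ball(1)$ and every $a\ge\max\{1,w(T)\}$,
\[
\PP\Big[\sup_{u,v\in T}|\ip{H_xu}{v}|>\Lambda(\sigma a+\sigma^2a^2)\Big]\le2e^{-a^2}.
\]
\item[(C3)] \emph{Low-rank remainder.} On $\cE_x$, we have $\|\nabla\Psi(x)-H_x-J_x\|_\op\le\Lambda$ for some matrix $J_x$ with $(1+\|J_x\|_\op)^{\operatorname{rank}J_x}\le e^{\Lambda\delta}$.
\end{itemize}
These conditions concern one deterministic point at a time. The conclusion concerns a point chosen by the data.

\begin{thm}\label{ThmGeneral}
Assume (C1)--(C3) and $\eps\le c$. Let $\cE\subseteq\bigcap_{x\in K}\cE_x$ be an event on which $x\mapsto H_x$ is continuous. With probability at least $\PP[\cE]-e^{-\delta}$, there are $x\in K$ and $z=\Psi(x)$ such that $x=\Pi z$ and
\begin{equation}\label{EqGeneral}
|\ip{H_x(y-x)}{y'-x}|\le C\eps\,\rho_z(y)\,\rho_z(y')\qquad\text{for all }y,y'\in K .
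\end{equation}
\end{thm}

The bound~\eqref{EqGeneral} has no additive term, so it remains useful when $y$ and $y'$ are arbitrarily close to $x$.

\section{Concrete results for specific constraints}

We state three consequences for the spiked covariance model, with the step size~\eqref{EqStep}. Each holds with probability at least $1-C/d$. The proofs are in Section~\ref{SecCorProofs}.

\subsection{Sparse PCA}

Let $\|F\|_{2,1}$ be the sum of the Euclidean norms of the rows of $F$, and take $\cF=\{F:\|F\|_{2,1}\le R\}$.

\begin{cor}\label{CorSparse}
The following hold for all $F^0$ in the basin.
\begin{itemize}
\item[(a)] If $r=1$, $R\ge\|F^*\|_1$ and $n\ge C\gamma^{-2}R^2\log d$, then $\dist(F^t,\widehat F)\le Cq^t$.
\item[(b)] Let $F^*$ have at most $k$ nonzero rows, let $R=\|F^*\|_{2,1}$, and put $m=k(r+\log d)+r^2\log d$. If $n\ge C\gamma^{-2}m$, then $\dist(F^t,\widehat F)\le Cq^t+Cm/(\gamma^2n)$.
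\end{itemize}
\end{cor}

Part (a) needs no exact sparsity, no lower bound on the nonzero entries, and no exact knowledge of $\|F^*\|_1$. For a $k$-sparse signal one may take $R=\sqrt k$, and $n\ge C\gamma^{-2}k\log d$ samples then suffice.

\paragraph{Initialization:} For $k$-sparse signals of rank one, diagonal thresholding~\cite{JL} supplies a correlated vector when $n\gtrsim\gamma^{-2}k^2\log d$. The quadratic dependence on $k$ is believed to be necessary for polynomial-time methods~\cite{BR}. By part (a), finding such a vector is the only obstacle to computing the estimator at smaller sample sizes, down to order $\gamma^{-2}k\log d$.

\subsection{Monotone PCA}

Let $r=1$ and $\cF=\{F:F_1\ge\dots\ge F_d\ge0\}$. For this set no initial point needs to be supplied.

\begin{cor}\label{CorMonotone}
If $F^*\in\cF$ and $n\ge C\gamma^{-2}\log d$, then $u^\top\widehat\Sigma u$ has a unique maximizer over unit vectors $u\in\cF$. For every $\xi\in(0,1/2)$, this maximizer can be computed to accuracy $\xi$ in $\mathrm{poly}(n,d)+O(nd\log(1/\xi))$ arithmetic operations.
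\end{cor}

Yi and Neykov~\cite{YN} call this maximizer the idealized estimator, and show that a projected power method matches its error bound. Corollary~\ref{CorMonotone} computes the estimator itself.

\subsection{PCA with smooth components}

For $\alpha>1/2$, consider the ellipsoid $\cF=\{F:\sum_jj^{2\alpha}\|F_{j\cdot}\|^2\le R^2\}$. Here constants may also depend on $\alpha$.

\begin{cor}\label{CorSmooth}
If $F^*\in\cF$ and $n\ge C\gamma^{-2}(rR^{1/\alpha}+r^2\log d)$, then $\dist(F^t,\widehat F)\le Cq^t$ for all $F^0$ in the basin.
\end{cor}

\section{Proofs of general theorems}

\subsection{Proof of Proposition~\ref{PropWidth}}

The convex function $\psi(z)=\max_{y\in K}\{\ip zy-\|y\|^2/2\}$ has gradient $\Pi$, which is $1$-Lipschitz. Hence $D(z)=\nabla\Pi(z)$ exists almost everywhere, and is symmetric with $0\preceq D(z)\preceq I$. We set $D=0$ on the exceptional set. The following lemma is used here and in the next proof.

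\begin{lem}\label{LemVolume}
Let $\cS$ be small, let $\Sigma$ be regular, and put $\Phi(z)=\sup_{\mu\in\cS}\varphi_\Sigma(z-\mu)$. For all $t\ge0$ and all Borel sets $A$,
\[
\int\det(I+tD(z))\,\Phi(z)\,dz\le e^{\Lambda^2(1+t)\delta}
\qquad\text{and}\qquad
\int_A\Phi\le e^{C\delta}\Big(\int_A\varphi_\Sigma\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The McMullen--Vitale inequality~\cite{McM,Vit} states that for a bounded set $S$ and a standard Gaussian vector $g$,
\begin{equation}\label{EqWills}
\EE\exp\sup_{\mu\in S}\big\{\ip g\mu-\|\mu\|^2/2\big\}\le e^{w(S)} .
\end{equation}
Equivalently, $\int\sup_{\mu\in S}\varphi_\Sigma(y-\mu)\,dy\le\exp w(\Sigma^{-1/2}S)$. The map $z\mapsto y=z+t\Pi z$ is Lipschitz and injective, with Jacobian $\det(I+tD(z))$. Moreover $\Phi(z)\le\sup_{\mu\in\cS+tK}\varphi_\Sigma(y-\mu)$. Changing variables gives the first claim, since $w(\Sigma^{-1/2}(\cS+tK))\le\Lambda^2(1+t)\delta$.

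Next, applying~\eqref{EqWills} to $2\Sigma^{-1/2}\cS$ gives
\[
\int\frac{\Phi^2}{\varphi_\Sigma}=\EE\exp\sup_{\mu\in\Sigma^{-1/2}\cS}\big\{2\ip g\mu-\|\mu\|^2\big\}\le e^{\Lambda^4\delta+2\Lambda^2\delta}.
\]
The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

Rescaling $K$ and $z$ together leaves $T(z)$ unchanged, so we may take $\sigma=1$. Let $g$ be an independent copy of $z$. As in the Maurey--Pisier proof of Gaussian concentration~\cite{Pis}, consider the measure-preserving rotation
\[
z_\theta=z\cos\theta+g\sin\theta,\qquad g_\theta=g\cos\theta-z\sin\theta .
\]

\paragraph{An upper bound along the rotation:}
Put $f(\theta)=\psi(z_\theta)$ and $X_\theta=\ip{D(z_\theta)g_\theta}{g_\theta}$. The derivative $f'(\theta)=\ip{\Pi z_\theta}{g_\theta}$ is Lipschitz. By Fubini's theorem, almost surely $\Pi$ is differentiable at $z_\theta$ for almost every $\theta$. At such $\theta$,
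\[
f''(\theta)=X_\theta-\ip{\Pi z_\theta}{z_\theta}\le X_\theta ,
\]
where the inequality holds because $0\in K$. With $X^*=\sup_{0<\theta\le1}\theta^{-1}\int_0^\theta X_s\,ds$ and $x=\Pi z$, we obtain
\begin{equation}\label{EqUpper}
f(\theta)\le f(0)+\theta\ip gx+\tfrac12X^*\theta^2\qquad(0<\theta\le1).
\end{equation}

Let $c_0=1/(4\Lambda^2)$. Integrating first over $g$, and then using Lemma~\ref{LemVolume} with $\cS=\{0\}$, we find
\[
\EE e^{c_0X_0}\le\EE\det(I-D(z)/2)^{-1/2}\le\EE\det(I+D(z))\le e^{2\Lambda^2\delta}.
\]
Wiener's maximal inequality~\cite{Wie} states that a nonnegative stationary process $Z_s$ satisfies $\PP[\sup_{\theta>0}\theta^{-1}\int_0^\theta Z_s\,ds>a]\le\EE Z_0/a$. We apply it to $Z_s=e^{c_0X_s}$. By Jensen's inequality,
\begin{equation}\label{EqMaximal}
\PP[X^*>a]\le e^{2\Lambda^2\delta-c_0a}.
\end{equation}

\paragraph{A lower bound along the rotation:}
Write $k(v)=\sup_{y\in K}|\ip vy|$. Fix $y\in K\setminus\{x\}$ and put $\rho=\rho_z(y)$. We have
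\[
\psi(z)-\ip zy+\tfrac12\|y\|^2=\tfrac12\|y-x\|^2+\ip{z-x}{x-y}\le\rho^2 .
\]
For $0<\theta\le1$, both $1-\cos\theta$ and $\theta-\sin\theta$ lie in $[0,\theta^2/2]$. Therefore
\[
f(\theta)\ge\ip{z_\theta}y-\tfrac12\|y\|^2\ge f(0)-\rho^2+\theta\ip gy-\tfrac12\theta^2\big(k(z)+k(g)\big).
\]
Set $m=1+X^*+k(z)+2k(g)$. Comparing with~\eqref{EqUpper} gives $\theta\ip g{y-x}\le\rho^2+m\theta^2/2$. If $\rho\le\sqrt m$, we choose $\theta=\rho/\sqrt m$. If $\rho>\sqrt m$, we use instead $\ip g{y-x}\le2k(g)\le\sqrt m\,\rho$. Together the two cases give
\[
\sup_{v\in T(z)}\ip gv\le\tfrac32\sqrt m .
\]

\paragraph{Conclusion:}
Since $K$ is small and contains $0$, Gaussian concentration and~\eqref{EqMaximal} give $\PP[m>C(\delta+u)]\le e^{-u}/2$. By Markov's inequality, outside a set of $z$ of probability $e^{-u}$, the supremum above has a conditional median at most $C\sqrt{\delta+u}$. This supremum is a $\Lambda$-Lipschitz function of $\Sigma^{-1/2}g$, so its conditional mean exceeds its median by at most $\Lambda$. By Sudakov--Fernique, the conditional mean is at least $w(T(z))/\Lambda$. \qed

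\subsection{Proof of Theorem~\ref{ThmGeneral}}

Put $a^2=C_*\delta$, where $C_*$ is a large constant, and take $\eps$ so small that $\sigma a\le1$. Call $z$ \emph{bad} if
\[
\sup_{u,v\in T(z)}|\ip{H_{\Pi z}u}v|>2\Lambda\sigma a .
\]
By (C2), a deterministic $z$ is bad with probability at most $\beta(z):=2e^{-a^2}+1\{w(T(z))>a\}$. Let $\xi$ be independent of everything else and uniform on $\Ball(s)$, where $0<s\le\sigma/\sqrt p$, and let $\chi$ be its density. Consider the perturbed equation
\begin{equation}\label{EqPerturbed}
z-\Psi(\Pi z)=\xi .
\end{equation}
Let $\pi$ be the probability that $\cE$ occurs and~\eqref{EqPerturbed} has a bad solution. We show that $\pi\le e^{-\delta}$, and then let $s\to0$.

\paragraph{Counting bad solutions:}
The left side of~\eqref{EqPerturbed} is Lipschitz in $z$. We apply the area formula conditionally on everything except $\xi$, and then take expectations. With $x=\Pi z$, this gives
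\begin{equation}\label{EqKR}
\pi\le\int\EE\Big[1_{\cE_x}\,1\{z\text{ is bad}\}\,\big|\det\big(I-\nabla\Psi(x)D(z)\big)\big|\,\chi\big(z-\Psi(x)\big)\Big]\,dz .
\end{equation}
Fix $z$, and work in an orthonormal eigenbasis of $D(z)$, with eigenvalues $d_i$. Expanding in principal minors,
\[
\big|\det(I-\nabla\Psi(x)D(z))\big|\le\sum_{\mathcal I\subseteq\{1,\dots,p\}}\big|\det\nabla\Psi(x)_{\mathcal I\mathcal I}\big|\prod_{i\in\mathcal I}d_i .
\]
Let $|\mathcal I|=j$ and $Z_{\mathcal I}=\Lambda+\|(H_x)_{\mathcal I\mathcal I}\|_\op\ge1$. By (C3), on $\cE_x$ at most $\operatorname{rank}J_x$ singular values of $\nabla\Psi(x)_{\mathcal I\mathcal I}$ exceed $Z_{\mathcal I}$, and none exceeds $Z_{\mathcal I}(1+\|J_x\|_\op)$. The minor is therefore at most $e^{\Lambda\delta}Z_{\mathcal I}^j$ in absolute value.

The unit ball of a $j$-dimensional subspace has width at most $\sqrt j$. For $j\ge1$ and $u\ge0$, condition (C2) thus gives $Z_{\mathcal I}\le2\Lambda(1+\sigma^2(j+u))$ with probability at least $1-2e^{-u}$. Hence $(\EE Z_{\mathcal I}^{2j})^{1/2}\le C^j(1+\sigma^2j)^j$.

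Both $Z_{\mathcal I}$ and the event that $z$ is bad depend only on $H_x$, which is independent of $1_{\cE_x}\chi(z-\Psi(x))$. By (C1), the expectation of the latter is at most $e^{\Lambda\delta}\sum_{\Sigma\in\mathcal C}\Phi_\Sigma(z)$, where
\[
\Phi_\Sigma(z)=\sup_{\mu\in\cS+\Ball(s)}\varphi_\Sigma(z-\mu).
\]
The set $\cS+\Ball(s)$ is small once $\Lambda$ is doubled, so Lemma~\ref{LemVolume} applies to $\Phi_\Sigma$. Let $e_j(D)$ be the $j$-th elementary symmetric polynomial in the eigenvalues of $D$. By independence and Cauchy--Schwarz,~\eqref{EqKR} yields
\begin{equation}\label{EqSum}
\pi\le e^{3\Lambda\delta}\max_{\Sigma\in\mathcal C}\ \sum_{j\ge0}C^j(1+\sigma^2j)^j\int\sqrt{\beta}\;e_j(D)\,\Phi_\Sigma .
\end{equation}

\paragraph{Terms with $j\le\sigma^{-2}$:}
Their sum is at most $\int\sqrt\beta\det(I+tD)\Phi_\Sigma$, where $t=2C$. Since $D^2\preceq D$, we have $\det(I+tD)^2\le\det(I+(2t+t^2)D)$. By Cauchy--Schwarz and the first part of Lemma~\ref{LemVolume}, the sum is at most $e^{C\delta}(\int\beta\,\Phi_\Sigma)^{1/2}$. By Proposition~\ref{PropWidth} and the second part of the lemma, this is at most $e^{C\delta-ca^2}$, with constants that do not depend on $C_*$.

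\paragraph{Terms with $j>\sigma^{-2}$:}
We use $\beta\le2$ and $e_j(D)\le t^{-j}\det(I+tD)$, with $t=j/\delta\ge1$. Lemma~\ref{LemVolume} gives $\int e_j(D)\Phi_\Sigma\le(C\delta/j)^j$. The $j$-th term is therefore at most $(C\sigma^2\delta)^j=(C\eps^2)^j\le e^{-j}$. Since $\sigma^{-2}=\delta/\eps^2$, these terms sum to at most $2e^{-\delta/\eps^2}$.

Choosing first $C_*$ large and then $\eps$ small in~\eqref{EqSum}, we conclude that $\pi\le e^{-\delta}$.

\paragraph{Removing the perturbation:}
By Brouwer's theorem, the map $x\mapsto\Pi(\Psi(x)+\xi)$ has a fixed point in $K$. Hence~\eqref{EqPerturbed} always has a solution. Take perturbations $\xi_k$ with radii $s_k\to0$. By Fatou's lemma, with probability at least $\PP[\cE]-e^{-\delta}$, the event $\cE$ occurs and infinitely many of the equations have a solution $z_k$ that is not bad. These solutions are bounded, so a subsequence converges to a point $z$ with $z=\Psi(\Pi z)$. Each $z_k$ satisfies~\eqref{EqGeneral} with constant $2\Lambda\sqrt{C_*}$. For fixed $y,y'$, both sides of~\eqref{EqGeneral} are continuous in $z$, so the bound passes to the limit. \qed

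\subsection{Proof of Theorem~\ref{ThmMain}}\label{SecMainProof}

For $F\in\cF$, we write
\[
\Delta=F-F^*,\qquad[\Delta]=\max\{\eps,\|\Delta\|\},\qquad\bar G(F)=(FF^\top-M^*)F,
\]
so that $\nabla L(F)=\bar G(F)-EF$. Let $\Xi$ be a standard Gaussian element of the space of antisymmetric $r\times r$ matrices, independent of the data. It is used only in the analysis, and it vanishes when $r=1$. We need two lemmas about the noise, both proved in Appendix~\ref{AppNoise}.

\begin{lem}\label{LemNoise}
Under the assumptions of Theorem~\ref{ThmMain}, the following hold.
\begin{itemize}
\item[(a)] Let $T\subseteq\Ball(1)\subset\R^{d\times r}$ be deterministic and $a\ge\max\{1,w(T)\}$. With probability at least $1-2e^{-a^2}$, we have $\sup_{u,v\in T}|\ip{Wu}v|\le C(\sigma a+\sigma^2a^2)$.
\item[(b)] Fix $U\in\R^{d\times r}$ with orthonormal columns. Put $P=I-UU^\top$, $S=U^\top WU$ and $V=PWU$, and define $W_U$ by
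\begin{equation}\label{EqSplit}
W=USU^\top+VU^\top+UV^\top+\gamma V(I+\gamma S)^{-1}V^\top-\gamma r\sigma^2P+W_U .
\end{equation}
Then $W_U$ is independent of $(S,V)$ and satisfies the bound in part (a). Given $S$, the matrix $V$ has the law of $\sigma P\Gamma(I+\gamma S)^{1/2}$, where $\Gamma\in\R^{d\times r}$ is standard Gaussian.
\item[(c)] We have $\PP[\|S\|>C\eps]\le e^{-\delta}$. The density of $S/\sigma$ is at most $C^{r^2}$ on the set $\{\gamma\|S\|_\op\le1/2\}$.
\end{itemize}
\end{lem}

\begin{lem}\label{LemUniform}
There is an event $\cE$ of probability at least $1-Ce^{-\delta}$ on which, for all $\Delta,\Delta'\in\cF-F^*$,
\begin{align*}
|\ip{EF^*}\Delta|+\|F^{*\top}E\Delta\|&\le C\eps[\Delta],&
|\ip{E\Delta}{\Delta'}|+\|\Delta^\top E\Delta'\|&\le C\eps[\Delta][\Delta'],\\
\|F^{*\top}EF^*\|+\sigma\|\Xi\|&\le C\eps,&
\|W\|_\op&\le Cd .
\end{align*}
\end{lem}

In case (i) of Definition~\ref{DefAdm}, the update~\eqref{EqPGD} commutes with right multiplication by orthogonal matrices. We may therefore rotate an iterate before analyzing the next step.

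\paragraph{Step 1: Reaching the statistical ball.}
This step follows the approach of~\cite{CW}, and takes place on $\cE$. Rotate $F$ so that $\|\Delta\|=\dist(F,F^*)$. Then $F^{*\top}\Delta$ is symmetric, and $\|FF^\top-M^*\|^2\ge c\|\Delta\|^2$. In case (i), this inequality holds with $c=2(\sqrt2-1)\lambda^2$ by~\cite[Lemma 5.4]{Tu}. In case (ii), it follows from $\|FF^\top-M^*\|^2\ge\frac12\|\Delta\|^2\|F+F^*\|^2$. We also have
\begin{equation}\label{EqLossGap}
L(F)-L(F^*)=\tfrac14\|FF^\top-M^*\|^2-\ip{EF^*}\Delta-\tfrac12\ip{E\Delta}\Delta .
\end{equation}
At a global minimizer, Lemma~\ref{LemUniform} thus gives $c\|\Delta\|^2\le C\eps[\Delta]+C\eps[\Delta]^2$. Hence $\dist(\widehat F,F^*)\le C\eps$, and $\widehat F$ lies in the basin.

Now take any $F\in\cF$ with $\|\Delta\|\le1$, and let $F_+=F^*+\Delta_+$ be its update. Since $F^*\in\cF$, the optimality condition for the projection gives $\|\Delta_+\|^2\le\ip{\Delta-\eta\bar G(F)+\eta EF}{\Delta_+}$. By Lemma~\ref{LemUniform} and the bound $\|\bar G(F)\|\le6\|\Delta\|$,
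\begin{equation}\label{EqCoarse}
\|\Delta_+\|\le\|\Delta-\eta\bar G(F)\|+C\eps\le2\|\Delta\|+C\eps .
\end{equation}
If $F^{*\top}\Delta$ is symmetric and $\|\Delta\|\le(1-\tau)\lambda$, then expanding $\bar G$ gives
\begin{align*}
\ip{\bar G(F)}\Delta&=\|F^*\Delta^\top\|^2+\ip{F^*\Delta^\top}{\Delta\Delta^\top}+\|F^{*\top}\Delta+\Delta^\top\Delta\|^2\\
&\ge\|F^*\Delta^\top\|\big(\|F^*\Delta^\top\|-\|\Delta\|^2\big)\ge\tau\lambda^2\|\Delta\|^2 .
\end{align*}
With the choice~\eqref{EqStep}, it follows that $\|\Delta-\eta\bar G(F)\|\le q\|\Delta\|$. For small $\eps$, the iterates therefore stay in the basin, and
\begin{equation}\label{EqPhaseOne}
\dist(F^t,F^*)\le q^t+C_0\eps .
\end{equation}

\paragraph{Step 2: Verifying the conditions of Theorem~\ref{ThmGeneral}.}
Let $K=(\cF-F^*)\cap\Ball(R_0\eps)$. The constant $R_0\ge1$ is specified in Step 4, in terms of constants that do not depend on it. The upper bound on $\eps$ is chosen last. By convexity $K\subseteq R_0\cD$, so $K$ is small for any $\Lambda\ge R_0$. Define
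\begin{equation}\label{EqPsi}
\Psi(\Delta)=\Delta-\eta\nabla L(F)-\eta F\,\Omega(\Delta),\qquad\Omega(\Delta)=\skw(F^{*\top}\Delta)-\sigma\Xi .
\end{equation}
The last term fixes the rotation, and it supplies noise in the directions where the gradient has none. We can write
\[
\Psi(\Delta)=\bar\Psi(\Delta)+\eta EF+\eta\sigma F\Xi,
\]
where $\bar\Psi$ is deterministic, vanishes at $0$, and has derivative bounded by $C$ on $\Ball(1)$.

Fix $\Delta\in K$. The singular values of $F$ lie in $[\lambda/2,2]$. Take the polar decomposition $BF=UQ$, where $Q=(F^\top B^2F)^{1/2}$, and apply Lemma~\ref{LemNoise}(b) to this $U$. Then
\begin{equation}\label{EqEF}
EF=B(US+V)Q,\qquad S=Q^{-1}F^\top EF\,Q^{-1}.
\end{equation}
Set
\[
H_\Delta h=\eta BW_UBh,\qquad\cE_\Delta=\big\{\|S\|\le C\eps,\ \sigma\|\Xi\|\le C\eps,\ \|V\|_\op\le Cd\big\}.
\]
By Lemma~\ref{LemUniform}, $\cE\subseteq\cE_\Delta$ for all $\Delta\in K$ if $C$ is large enough. By~\eqref{EqSplit}, the map $\Delta\mapsto H_\Delta$ is continuous on $\cE$.

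Both $\Psi(\Delta)$ and $\cE_\Delta$ are determined by $(S,V,\Xi)$, so Lemma~\ref{LemNoise}(b) gives (C2). On $\cE_\Delta$, the first four terms of~\eqref{EqSplit} sum to a matrix of rank at most $2r$ and norm at most $Cd^2$. As an operator on $\R^{d\times r}$, this matrix has rank at most $2r^2$. All other contributions to $\nabla\Psi(\Delta)-H_\Delta$ have norm at most $C$. Since $r^2\log d\le\delta$, condition (C3) holds.

To verify (C1), consider
\[
\zeta:=(\eta\sigma B)^{-1}\big(\Psi(\Delta)-\bar\Psi(\Delta)\big)=\nu+VQ/\sigma,\qquad\nu:=USQ/\sigma+B^{-1}F\Xi .
\]
Since $QU^\top=F^\top B$ and $U^\top V=0$, we have
\[
QU^\top\zeta=Q(S/\sigma)Q+F^\top F\,\Xi .
\]
The inner product of the right side with $\Xi$ equals $\|F\Xi\|^2$. It follows that the linear map $(S/\sigma,\Xi)\mapsto U^\top\zeta$ is a bijection onto $\R^{r\times r}$, with inverse of norm at most $C$. Thus $U^\top\zeta$ determines $(S,\Xi)$, and by Lemma~\ref{LemNoise}(c) its density is at most $C^{r^2}$ wherever $\|S\|\le C\eps$.

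Given $U^\top\zeta$, the matrix $\zeta-\nu$ has the law of $P\Gamma\Theta^{1/2}$, where $\Theta=Q(I+\gamma S)Q$. On $\cE_\Delta$, the spectrum of $\Theta$ lies in $[c,C]$. Let $p_\Theta$ be the density of $\Gamma\Theta^{1/2}$ on $\R^{d\times r}$. The density of $P\Gamma\Theta^{1/2}$ on its range equals $((2\pi)^r\det\Theta)^{r/2}p_\Theta\le C^{r^2}p_\Theta$. Hence, on $\cE_\Delta$, the density of $\zeta$ is at most $C^{r^2}p_\Theta(\zeta-\nu)$.

By a volume argument, there is a fixed family of at most $(Cd)^{r^2}$ matrices such that every $\Theta$ with spectrum in $[c,C]$ satisfies $\Theta\preceq\Theta'\preceq(1+1/d)\Theta$ for some member $\Theta'$. In that case $p_\Theta\le e^{r/2}p_{\Theta'}$. Let $\mathcal C$ consist of the covariances of the matrices $\eta\sigma B\Gamma\Theta'^{1/2}$, which are regular. Since $BU=B^2FQ^{-1}$, on $\cE_\Delta$ the shift $\bar\Psi(\Delta)+\eta\sigma B\nu$ belongs to
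\[
\cS:=\big\{\bar\Psi(\Delta')+B^2(F^*+\Delta')A_1+(F^*+\Delta')A_2:\ \Delta'\in K,\ \|A_1\|,\|A_2\|\le C\eps\big\}.
\]
This set is a $C$-Lipschitz image of the product of $K$ and two balls in $\R^{r\times r}$. It has radius at most $C\eps$ and width at most $C(w(K)+r\eps)\le C\sigma\delta$. This proves (C1) for a constant $\Lambda$.

From now on we work on $\cE$, and on the event given by Theorem~\ref{ThmGeneral}. Denote the resulting fixed point by $\widetilde\Delta$, and put $\widetilde F=F^*+\widetilde\Delta$ and $N=\Psi(\widetilde\Delta)-\widetilde\Delta$. The matrix $N$ is normal to $K$ at $\widetilde\Delta$, and~\eqref{EqRho} becomes
\[
\rho(F)^2=\|F-\widetilde F\|^2+\ip N{\widetilde F-F}.
\]

\paragraph{Step 3: The point $\widetilde F$ is stationary.}
The linear map
\[
\mathcal Hh:=hF^{*\top}F^*+F^*\sym(F^{*\top}h)
\]
is self-adjoint, with spectrum in $[\lambda^2,2]$. Direct differentiation shows that
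\begin{equation}\label{EqLinear}
\nabla\bar G(F^*)h=\mathcal Hh-F^*\skw(F^{*\top}h).
\end{equation}
Consequently $-N/\eta=\mathcal H\widetilde\Delta+O(\|\widetilde\Delta\|^2)-E\widetilde F-\sigma\widetilde F\Xi$. Since $0\in K$, we have $\ip N{\widetilde\Delta}\ge0$. Lemma~\ref{LemUniform} then gives $\lambda^2\|\widetilde\Delta\|^2\le C\|\widetilde\Delta\|^3+C\eps[\widetilde\Delta]$. As $R_0\eps$ is small, we obtain
\[
\|\widetilde\Delta\|\le C_1\eps,
\]
where $C_1$ does not depend on $R_0$. We will take $R_0>C_1$. The ball constraint in $K$ is then inactive, so $N$ is normal to $\cF$ at $\widetilde F$.

If $r\ge2$, then $\cF$ and $L$ are both rotation invariant. Hence $\ip N{\widetilde FA}=\ip{\nabla L(\widetilde F)}{\widetilde FA}=0$ for every antisymmetric $A$. Taking $A=\Omega(\widetilde\Delta)$ and using~\eqref{EqPsi} gives $\widetilde F\,\Omega(\widetilde\Delta)=0$. The same equality is trivial when $r=1$. Thus
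\begin{equation}\label{EqNormal}
N=-\eta\nabla L(\widetilde F)=\eta E\widetilde F-\eta\bar G(\widetilde F),
\end{equation}
and $\widetilde F$ is stationary. Lemma~\ref{LemUniform} and the bound $\|\bar G(\widetilde F)\|\le6C_1\eps$ now give, for all $F\in\cF$,
\begin{equation}\label{EqNBounds}
|\ip N{F-\widetilde F}|+\|N^\top(F-\widetilde F)\|\le C_2\eps[\Delta],\qquad\rho(F)\le C_2[\Delta],\qquad\|\widetilde F^\top N\|\le C_2\eps .
\end{equation}
The constant $C_2$ does not depend on $R_0$.

\paragraph{Step 4: A recursion inside the statistical ball.}
Let $t_0$ be the first $t$ with $q^t\le\eps$, and put $\rho_t=\min_O\rho(F^tO)$. Fix $t\ge t_0$. Let $F$ be a rotation of $F^t$ that attains this minimum, and let $F_+$ be its update. By~\eqref{EqPhaseOne} and~\eqref{EqNBounds}, we have $\rho_t\le C_2(C_0+1)\eps$. Also $\|F-F^*\|\le\rho_t+C_1\eps$. By~\eqref{EqCoarse}, both $F$ and $F_+$ therefore lie within $C_3\eps$ of $F^*$, where $C_3$ does not depend on $R_0$. We fix $R_0=1+\max\{C_1,C_3\}$, so that~\eqref{EqGeneral} applies to these two points.

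Write
\[
h=F-\widetilde F,\quad h_+=F_+-\widetilde F,\quad\rho=\rho(F),\quad\rho_+=\rho(F_+),\quad b=\|N^\top h\|,\quad b_+=\|N^\top h_+\| .
\]
Then $\|h\|\le\rho=\rho_t$, $\|h_+\|\le\rho_+$ and $\rho_{t+1}\le\rho_+$. The optimality condition for the projection gives $\ip{F_+-F+\eta\nabla L(F)}{h_+}\le0$. By~\eqref{EqNormal}, this is the same as
\begin{equation}\label{EqBasic}
\rho_+^2\le\ip{h-\eta\big(\bar G(F)-\bar G(\widetilde F)\big)}{h_+}+\eta\ip{Eh}{h_+}.
\end{equation}

We bound the first term. Up to an additive constant, $\rho(FO)^2$ equals $-\ip{FO}{2\widetilde F+N}$. Our choice of rotation therefore makes $F^\top(2\widetilde F+N)$ symmetric. The matrix $\widetilde F^\top(2\widetilde F+N)$ is symmetric as well. Subtracting, we get $2\skw(\widetilde F^\top h)=-\skw(N^\top h)$, and so $\|\skw(F^{*\top}h)\|\le b+C\eps\rho$. Since $\nabla\bar G$ is $C$-Lipschitz near $F^*$, equation~\eqref{EqLinear} gives
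\[
\big\|h-\eta\big(\bar G(F)-\bar G(\widetilde F)\big)\big\|\le(1-\eta\lambda^2+C\eps)\rho+b .
\]

For the second term, we use the decomposition~\eqref{EqSplit} at the point $\widetilde F$. By~\eqref{EqEF}, $\widetilde F^\top Eh=Q(SU^\top+V^\top)Bh$. Together with~\eqref{EqNormal} and $\|S\|\le C\eps$, this gives
\[
\|V^\top Bh\|\le C(b+\eps\rho),\qquad\text{and likewise}\qquad\|V^\top Bh_+\|\le C(b_++\eps\rho_+).
\]
These bounds control the three terms of~\eqref{EqSplit} that contain $V$. The terms $USU^\top$ and $\gamma r\sigma^2P$ have operator norm at most $C\eps$. By~\eqref{EqGeneral}, the term $W_U$ contributes at most $C\eps\rho\rho_+$. Substituting into~\eqref{EqBasic}, we arrive at
\begin{equation}\label{EqKey}
\rho_+^2\le(1-\eta\lambda^2+C\eps)\,\rho\rho_++C\,(b\rho_++\rho b_++bb_+).
\end{equation}

\paragraph{Step 5: Completing the proof.}
The three cases of the theorem differ only in the bounds on $b$ and $b_+$.

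\emph{Rank one.} Here $N^\top h$ is the scalar $\ip Nh$. Hence $b\le\rho^2\le C\eps\rho$, and likewise $b_+\le C\eps\rho_+$. For small $\eps$, inequality~\eqref{EqKey} gives $\rho_+\le q\rho$.

\emph{Quadratic sets.} The origin is strictly feasible and $\mathcal A$ is compact. The normal cone at $\widetilde F$ is therefore generated by the gradients of the active constraints. Thus $N=A\widetilde F$ for some $A\succeq0$ that satisfies $\ip A{F'F'^\top}\le\ip A{\widetilde F\widetilde F^\top}$ for all $F'\in\cF$. Expanding this inequality at $F'=F$ gives $\|A^{1/2}h\|^2\le-2\ip Nh\le2\rho^2$. By~\eqref{EqNBounds}, $\|A^{1/2}\widetilde F\|_\op^2=\|\widetilde F^\top N\|_\op\le C\eps$. Hence $b\le C\sqrt\eps\,\rho$, and likewise $b_+\le C\sqrt\eps\,\rho_+$. Again~\eqref{EqKey} gives $\rho_+\le q\rho$.

\emph{General sets.} By~\eqref{EqNBounds}, both $b$ and $b_+$ are at most $C\eps^2$. Suppose that $\rho_+\ge C'\eps^2$ for a sufficiently large constant $C'$. Then the quantity $Cb_+$ in~\eqref{EqKey} is at most $\eta\lambda^2\rho_+/4$, and dividing by $\rho_+$ gives $\rho_+\le q\rho+C\eps^2$. After enlarging $C$, this bound also holds when $\rho_+<C'\eps^2$.

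Finally, $\eps/2\le q^{t_0}\le\eps$. For $t\le t_0$, inequality~\eqref{EqPhaseOne} gives $\dist(F^t,\widetilde F)\le Cq^t$. For $t\ge t_0$, we iterate the recursions above from $\rho_{t_0}\le C\eps$, and use $\dist(F^t,\widetilde F)\le\rho_t$. This proves both parts of the theorem with $\widetilde F$ in place of $\widehat F$.

A stationary point in the basin generates a constant sequence. Its distance to $\widetilde F$ is therefore zero in case (a), and at most $C\eps^2$ in case (b). By Step 1, every global minimizer is such a point, and the triangle inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{ThmSharp}}\label{SecSharpProof}

\paragraph{The constraint set:}
Put $\theta=\eps^2/2$, $a=1+\theta/4$ and $s=\theta d^{-1/4}$, so that $\sigma s\sqrt d=\theta$. Choose pairwise non-parallel unit vectors $u_1,\dots,u_k\in\R^2$ with $u_1\perp u_2$, and set $A_j=I+(\theta/4)u_ju_j^\top$. Define
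\[
\cF=\operatorname{conv}\left\{\begin{pmatrix}A_j\\ s\,vu_j^\top\end{pmatrix}O:\ 1\le j\le k,\ v\in\R^{d-2},\ \|v\|\le1,\ O^\top O=I_2\right\}.
\]
This set is compact, convex and rotation invariant. It contains $F^*$, because the contraction $A_1^{-1}$ is a convex combination of orthogonal matrices. Write its elements as $F=\binom{A}{sZ}$. Then $\|A\|_\op\le a$, and $Z$ has nuclear norm at most one. Hence $\sigma w(\cF)\le C\sigma+\sigma s(\sqrt d+\sqrt2)$, which is at most $2\theta=\eps^2$ for large $d$. Since also $\sigma^2\log d\to0$, the number $\eps$ is a statistical tolerance.

\paragraph{The limiting loss:}
Partition $W$ conformally with $F$. In operator norm, $W_{11}=o_P(1)$ and $s^2W_{22}=o_P(1)$. Also $sW_{21}=\theta U+o_P(1)$, where $U$ is the polar factor of $W_{21}$ and has orthonormal columns. Uniformly over $\cF$, we thus have
\[
L(F)-L(F^*)=\tfrac14\|AA^\top-I\|^2-\theta\ip{UA}Z+o_P(1).
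\]
The main term on the right is at least
\[
\ell(A):=\tfrac14\|AA^\top-I\|^2-\theta\|A\|_\op ,
\]
with equality at the feasible points $(A,Z)=(A_j,Uu_ju_j^\top)$.

The block $A$ ranges over the compact set $\mathcal K=\operatorname{conv}\{A_jO\}$, which does not depend on $d$. The function $x\mapsto\frac14(x^2-1)^2-\theta x$ is strictly decreasing on $[0,a]$, since $a(a^2-1)<\theta$. The minimizers of $\ell$ over $\mathcal K$ are therefore exactly the elements with singular values $(a,1)$. Let $u$ be a top left singular vector of such an element. Then $a=\|A^\top u\|\le\max_j\|A_ju\|$, which forces $u=\pm u_j$ for some $j$. So the minimizers are exactly the matrices with $AA^\top=A_j^2$ for some $j$.

\paragraph{Local minimizers:}
Choose $\omega\in(0,\theta/10]$ so that the sets $\mathcal K_j=\{A\in\mathcal K:\|AA^\top-A_j^2\|\le\omega\}$ are disjoint. By compactness, $\ell$ exceeds its minimum by a fixed positive amount on the parts where $\|AA^\top-A_j^2\|=\omega$. Let $F^{(j)}$ minimize $L$ over $\{F\in\cF:A\in\mathcal K_j\}$. With probability tending to one, every $F^{(j)}$ satisfies $\|AA^\top-A_j^2\|<\omega$, and is therefore a local minimizer of $L$ over $\cF$.

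These $k$ points are not rotations of each other. For large $d$, each satisfies $\dist(F^{(j)},F^*)\le(a^2-1)+\omega+s\le\eps^2$. Moreover,
\[
2a\,\dist(F^{(1)},F^{(2)})\ge\|A_1^2-A_2^2\|-2\omega\ge\theta/2,
\]
so $\dist(F^{(1)},F^{(2)})\ge\eps^2/10$.

For any global minimizer $\widehat F$, the matrix $\widehat F\widehat F^\top$ is a subgradient at $Y$ of the convex function $Y\mapsto\max_{F\in\cF}\{\ip Y{FF^\top}-\frac12\|FF^\top\|^2\}$. This function is differentiable almost everywhere, and $Y$ has a density. Hence $\widehat F$ is almost surely unique up to rotation, and the remaining claims follow. \qed

\section{Proofs of corollaries}\label{SecCorProofs}

In each case we exhibit a statistical tolerance and apply Theorem~\ref{ThmMain}. The failure probability is at most $C/d$ because $\delta\ge\log d$.

\subsection{Proof of Corollary~\ref{CorSparse}}

In part (a), we have $R\ge1$ and $w(\cD)\le w(\cF)\le2R\sqrt{\log d}$. We may therefore take $\eps^2=2\sigma R\sqrt{\log d}$. In part (b), the constraint implies $\|\Delta\|_{2,1}\le2\sqrt k\|\Delta\|$ for all $\Delta\in\cF-F^*$. Hence $w(\cD)\le C\eps\sqrt{k(r+\log d)}$, and we may take $\eps^2=C\sigma^2m$. \qed

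\subsection{Proof of Corollary~\ref{CorMonotone}}

The set $\cF$ satisfies case (ii) of Definition~\ref{DefAdm} with $\tau=1/2$. The monotone cone has statistical dimension $\sum_{i\le d}1/i$~\cite{ALMT}, so $w(\cF\cap\Ball(2))\le3\sqrt{\log d}$. We may therefore take $\eps^2=3\sigma\sqrt{\log d}$.

We initialize from a net, as suggested in~\cite{YN}, and construct it from the geometric partition of Birg\'e~\cite{Bir}. Fix a small constant $\beta>0$. Let $\pi(i)$ be the largest number of the form $\lceil(1+\beta)^j\rceil$, with $j\ge0$ an integer, that is at most $i$. Put $F'_i=F^*_{\pi(i)}\ge F^*_i$. Since $\pi(i)>i/(1+\beta)$, each upper level set of $F'$ has at most $1+\beta$ times the size of the corresponding level set of $F^*$. Hence
\[
\|F'-F^*\|^2\le\|F'\|^2-\|F^*\|^2\le\beta .
\]
Thus $F^*$ is within $\sqrt\beta$ of a fixed subspace of step vectors, of dimension $m=O(\beta^{-1}\log d)$. A cubic lattice of spacing $\sqrt{\beta/m}$ in this subspace has at most $(C/\sqrt\beta)^m=d^{O(1)}$ points in $\Ball(2)$. One of them is within $2\sqrt\beta$ of $F^*$.

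Project these points onto $\cF$, and let $F^0$ be the projected point of smallest loss. By~\eqref{EqLossGap} and Lemma~\ref{LemUniform}, every candidate satisfies
\[
c\|\Delta\|^2-C\eps\le L(F)-L(F^*)\le C\|\Delta\|^2+C\eps .
\]
So $F^0$ lies in the basin when $\beta$ and $\eps$ are small, and Theorem~\ref{ThmMain}(a) applies. Each iteration takes $O(nd)$ operations for the gradient and $O(d)$ for the isotonic projection.

Finally, for a unit vector $u\in\cF$ we have $\min_{x\ge0}L(xu)=L(0)-\frac14\max\{u^\top Yu,0\}^2$. The minimizer $\widehat F$ is unique, and $\|\widehat F\|\ge1/2$. Hence $\widehat F/\|\widehat F\|$ is the unique maximizer of $u^\top Yu$, and so of $u^\top\widehat\Sigma u$, over unit vectors in $\cF$. \qed

\subsection{Proof of Corollary~\ref{CorSmooth}}

The set $\cF$ is quadratic, and $R\ge1$. Put $a_j=\min\{R^2j^{-2\alpha},\eps^2\}$. Every $\Delta\in\cD$ satisfies $\sum_j\|\Delta_{j\cdot}\|^2/a_j\le5$. By Cauchy--Schwarz, $w(\cD)^2\le5r\sum_ja_j\le Cr\eps^2(R/\eps)^{1/\alpha}$ for $\eps\le1$. Under the stated sample size, the constant $c$ of Theorem~\ref{ThmMain} is therefore a statistical tolerance. \qed

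\section{Discussion}

For least squares in two Gaussian spiked models, we have described the fixed points of projected gradient descent in a constant-radius basin, under general admissible convex constraints. The difference between the ranks comes from the $r\times r$ matrix $N^\top h$ in~\eqref{EqKey}. First-order optimality controls only its trace. That is enough in rank one, and quadratic constraints supply the missing control in higher rank. Without such structure, spurious minima can occur at the scale $\eps^2$.

Several questions remain open. For the $\ell_{2,1}$ ball with $r\ge2$, we have proved only the $O(\eps^2)$ bound. We have not treated the other losses studied in~\cite{CW}, including their concave formulation of sparse PCA. Theorem~\ref{ThmGeneral} needs a Gaussian envelope for the gradient, so discrete observations, such as those in one-bit matrix completion, would require another idea.

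\appendix
\section{Technical lemmas for Theorem~\ref{ThmMain}}\label{AppNoise}

\subsection{Proof of Lemma~\ref{LemNoise}}

In the covariance model, condition~\eqref{EqTol} and $\eps\le c$ ensure that $n\ge4r$.

\paragraph{Part (a):}
By polarization, it suffices to bound $|\ip{Wu}u|$ on $T'=(T+T)\cup(T-T)$. This set contains $0$, has radius at most $2$, and has width at most $Ca$. In the denoising model, $u\mapsto\ip W{uu^\top}$ is a Gaussian process on $T'$ whose increments have standard deviation at most $C\sigma\|u-v\|$. The claim follows from Sudakov--Fernique and concentration.

For the covariance model, we use~\cite[Theorem 3.1]{KMR}. Consider a family of matrices $A$ with Frobenius norms at most $d_F$, operator norms at most $d_o$, and Talagrand functional $\gamma_2$ in the operator norm. For a standard Gaussian vector $g$ and $a\ge1$, that theorem gives
\[
\sup_A\big|\|Ag\|^2-\EE\|Ag\|^2\big|\le C\big\{(\gamma_2+ad_o)(\gamma_2+d_F)+a^2d_o^2\big\}
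\]
with probability at least $1-2e^{-a^2}$. Take the matrices $n^{-1/2}I_n\otimes u^\top$ for $u\in T'$. Then $d_F\le2$ and $d_o\le2/\sqrt n$, and the majorizing measure theorem gives $\gamma_2\le Ca/\sqrt n$. Hence
\[
\sup_{u\in T'}\big|\|Gu\|^2/n-\|u\|^2\big|\le C(a/\sqrt n+a^2/n).
\]
Dividing by $\gamma$ proves the claim.

\paragraph{Part (b):}
In the denoising model, $W_U=PWP$, and the claims follow from orthogonal invariance.

In the covariance model, the matrices $G_1=GU$ and $G_2=GP$ are independent. They satisfy $G_1^\top G_1=n(I+\gamma S)$ and $G_2^\top G_1=n\gamma V$, which gives the conditional law of $V$. Let $P_1$ be the projector onto the column space of $G_1$. Then $G_2^\top P_1G_2=n\gamma^2V(I+\gamma S)^{-1}V^\top$, and hence
\[
W_U=\frac1{\gamma n}\big(G_2^\top(I-P_1)G_2-(n-r)P\big).
\]
Given $G_1$, this matrix is independent of $P_1G_2$, and its law does not depend on $G_1$. It is therefore independent of $(S,V)$. It has the law of $\frac{n-r}nPW'P$, where $W'$ is defined like $W$ from $n-r$ samples, so part (a) applies to it.

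\paragraph{Part (c):}
Fix a symmetric $A$ with $\|A\|=1$. The Gaussian tail bound in the first model, and Bernstein's inequality in the second, give $\ip SA\le C(\sigma a+\sigma^2a^2)$ with probability at least $1-e^{-a^2}$. Take $a^2=3\delta$ and a union bound over a $1/2$-net of size at most $5^{r^2}$. This proves the tail bound.

The density bound is immediate in the denoising model. In the covariance model, $S/\sigma=(G_1^\top G_1-nI)/\sqrt n$. Reveal the columns $g_1,\dots,g_r$ of $G_1$ in order. Given the first $j-1$ columns, the vector $(\ip{g_i}{g_j})_{i<j}$ is Gaussian, with covariance equal to their Gram matrix. On the set in question, this covariance is at least $(n/2)I$. Given these inner products as well, $\|g_j\|^2$ is a shifted $\chi^2_{n-j+1}$ variable, whose density is at most $C/\sqrt n$. Multiplying the conditional densities and rescaling gives the bound $C^{r^2}$. \qed

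\subsection{Proof of Lemma~\ref{LemUniform}}

Let $T_0$ consist of the matrices $\Delta/\eps$, $\Delta A/\eps$ and $F^*A$, where $\Delta\in\cD$ and $A\in\R^{r\times r}$ satisfies $\|A\|\le1$. It lies in $\Ball(1)$, and it is a union of three $2$-Lipschitz images of the product of $\cD/\eps$ with the unit ball of $\R^{r\times r}$. Hence $w(T_0)\le C(\sqrt\delta+r)\le C\sqrt\delta$. Lemma~\ref{LemNoise}(a), applied to $BT_0/\|B\|_\op$, gives $|\ip{Eu}v|\le C\eps$ for all $u,v\in T_0$. By convexity, $\Delta/[\Delta]\in\cD/\eps$ for every $\Delta\in\cF-F^*$. This yields the bounds on $\ip{E\Delta}{\Delta'}$, on $\Delta^\top E\Delta'$ and on $F^{*\top}E\Delta$.

Next, take the polar decomposition $BF^*=UQ$, so that $EF^*=B(US+V)Q$ and $F^{*\top}EF^*=QSQ$. Lemma~\ref{LemNoise}(c) gives $\|S\|\le C\eps$. Given such an $S$, the matrix $BVQ$ is centered Gaussian with covariance at most $C\sigma^2I$. Therefore
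\[
\sup_{\Delta\in\cD}|\ip{EF^*}\Delta|\le C\eps^2+C\sigma\big(w(\cD)+\eps\sqrt\delta\big)\le C\eps^2 ,
\]
and rescaling gives the bound on $\ip{EF^*}\Delta$.

Finally, $\sigma\|\Xi\|\le C\sigma(r+\sqrt\delta)\le C\eps$ by concentration. The bound on $\|W\|_\op$ follows from Lemma~\ref{LemNoise}(a), applied with $a^2=d+\delta$ to the unit-norm matrices supported on the first column. Each of these finitely many statements fails with probability at most $2e^{-\delta}$. \qed

\end{document}
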